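# THE PRICE OF PRECISION IN STOCHASTIC APPROXIMATION WITH UNKNOWN ERRORS IN BOTH VARIABLES

Claude

*Autonomous unpublished manuscript*

The root of a strongly monotone map, or the maximum of a strongly concave function, of integer smoothness $\beta\ge2$ is sought at total cost $N$. An experiment of price $K$ sets the level with a centered error of size $K^{-1/2}$ in $L^{2\beta}$, and the response has a centered error of bounded variance. If the two error laws do not depend on the level, the optimal mean-square orders $N^{-\beta/(\beta+1)}$ and $N^{-(\beta-1)/(\beta+1)}$ are attained in every dimension without knowledge of either law. For the root the constant depends on the function, and for large $\beta$ it must: in one dimension the best uniform exponent is $1-3/(2\beta)+O(\beta^{-3/2})$. For errors depending on the level, the optimal order for the root is found in terms of the number of known moments of the response error.

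**0. Introduction.** Suppose that the level of an experiment can be set only with a random error, whose variance is inversely proportional to the price paid. How accurately can a root of the regression function be located for a total cost $N$? Dupač and Král [5] showed that the one-dimensional Robbins-Monro (RM) procedure, with the best power schedule of prices, has mean-square error $O(N^{-1/2})$ for Lipschitz functions and $O(N^{-2/3})$ when the second derivative is bounded. They did not consider other ways of finding the root. They proposed the multidimensional problem, and they saw little prospect for the Kiefer-Wolfowitz (KW) problem of locating a maximum.

We study the question over all sequential procedures. Section 2 shows that the two orders of [5] cannot be improved under the assumptions made there, and that each further known moment of the *response* error allows one more derivative to be exploited. Section 3 contains the main result. If the error laws do not depend on the level, they need not be known at all. The responses themselves show how to cancel the bias, and for smooth strongly monotone or strongly concave functions the RM and KW problems are solved at the same order of cost as with known laws. Section 4 shows that in the RM problem this holds for each function but, for large $\beta$, not uniformly. The obstacle is the nearly linear functions, although for linear ones the errors in the level cause no bias [1].

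With exact levels, the optimal KW rates are due to Fabian [7], Chen [2], and Polyak and Tsybakov [10]; we use Fabian's higher-order differences. Extrapolation and multilevel versions of RM [8], [4] reduce bias by means of an expansion or a coupling that links different precisions. No such link is assumed here. Priced oracle accuracy is studied in [14], and sequential search under a known uniform error in the level in [11]. For regression with a fixed error in the level, Wang [16] uses two conditional moments in a parametric model, and Schennach [12] uses an instrument. Small-error expansions appear in Chesher [3] and, with instruments, in Evdokimov and Zeleneev [6]. That independence of the errors can replace side information is known for classical measurement errors [13], [9]; the rates in [9] are logarithmic.

**1. Assumptions and notation.** Fix integers $d,\beta\ge1$ and constants $C_1\ge2$, $C_2>0$. Let $\mathcal R_\beta$ be the class of maps $M:R^d\to R^d$ such that

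(1.1) $M$ and its derivatives of order less than $\beta$ are Lipschitz with constant $C_1$;

(1.2) $(M(x)-M(y))\cdot(x-y)\ge C_1^{-1}|x-y|^2$ for all $x,y$, and the root $\theta$ of $M$ satisfies $|\theta|\le1$.

Such a map is a bijection, and its inverse satisfies (1.1) with another constant. For $\beta\ge2$, let $\mathcal K_\beta$ be the class of real functions $M$ with $-\nabla M\in\mathcal R_{\beta-1}$; here $\theta$ is the point of maximum. Both classes are compact under locally uniform convergence ($\mathcal K_\beta$ modulo additive constants). Within them, this convergence carries over to the derivatives of order less than $\beta$.

An experiment consists in choosing a level $x$ and a price $K\ge1$ and observing
$$Y=M(x+U)+V .$$
We call $\sigma=K^{-1/2}$ its precision. Given the past, the law of $U$ depends measurably on $(K,x)$; given also $U$, that of $V$ depends measurably on $x+U$. These conditional laws are unknown and satisfy
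$$EU=0,\qquad E|U|^{2\beta}\le\sigma^{2\beta},\qquad EV=0,\qquad E|V|^2\le C_2. \tag{1.3}$$
A procedure chooses levels and prices sequentially, possibly at random, spends at most $N$, and returns an estimate $\hat\theta$. Its risk is $B_N=E|\hat\theta-\theta|^2$.

Throughout, $N$ is large. The letters $C,c$ denote positive constants depending only on the parameters of the classes, while $C_M$ may also depend on $M$. A *design of order $r$* is a fixed finite set of points $z_i\in R^d$ at which interpolation by polynomials of degree less than $r$ is uniquely solvable. The letter $G$ denotes a centered normal variable with covariance a small fixed multiple of the identity, independent of everything else.

We shall use two standard tools.

LEMMA 1.1. *Let $F\in\mathcal R_1$ have root $\theta$, let $\Pi$ be the projection on the unit ball, and set*
$$x_1=0,\qquad x_{j+1}=\Pi\big(x_j-2C_1Z_j/(j+1)\big).$$
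*If, given the past, $|EZ_j-F(x_j)|\le\Gamma$ and $E|Z_j|^2\le v$, then $E|x_{n+1}-\theta|^2\le C_1^2(\Gamma^2+4v/n)$.*

PROOF. Put $e_j=E|x_j-\theta|^2$. By (1.2) and $2\Gamma u\le C_1\Gamma^2+u^2/C_1$,
$$e_{j+1}\le\frac{j-1}{j+1}e_j+\frac{2C_1^2\Gamma^2}{j+1}+\frac{4C_1^2v}{(j+1)^2}.$$
Multiply by $j(j+1)$ and sum. □

LEMMA 1.2. *Consider two models with parameters $\theta,\tilde\theta$. Suppose that for each $(x,K)$ the responses either have the same law, or have the forms $y+\zeta+G$ and $y+\tilde\zeta+G$, where $y$ is constant, $|\zeta|,|\tilde\zeta|\le C$, and*
$$|Ef(\zeta)-Ef(\tilde\zeta)|\le C(K/N)^{1/2} \tag{1.4}$$
*for all $f$ whose derivatives up to some fixed order are bounded by $1$. Then every procedure has $B_N\ge c|\theta-\tilde\theta|^2$ in one of the models.*

PROOF. Let $g$ be the density of $G$. On a bounded set of $\zeta$, the function $g(u-\zeta)/g(u)$ is at least $ce^{-C|u|}$, and its derivatives of fixed order are at most $Ce^{C|u|}$. By (1.4), the $\chi^2$ divergence of the two responses, and hence their Kullback divergence, is at most $CK/N$. By the chain rule, the divergence of the complete records is at most $C$. The two-point bound ([15] Theorem 2.2) finishes the proof. □

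**2. Case of errors depending on the level.** Let $k\ge1$, and assume that

(2.1) the moments of $V$ of order at most $k$ do not depend on the level and are given to the experimenter, and $E|V|^{2k}\le C_2$.

For $k=1$ this adds nothing to (1.3).

THEOREM 2.1. *Let $r=\min(\beta,k+1)$. There is a procedure with*
$$B_N\le CN^{-r/(r+1)}$$
*for all $M\in\mathcal R_\beta$ and all errors satisfying (1.3) and (2.1). Every procedure has $B_N\ge cN^{-r/(r+1)}$ in some such model.*

PROOF. Put $\sigma=N^{-1/(2r+2)}$ and $n=\lfloor c\sigma^{-2r}\rfloor$, and use precision $\sigma$ throughout. A response has bias at most $C_1\sigma$, so for $r=1$ the upper bound follows from Lemma 1.1.

Let $r\ge2$. Make $\lceil C\log N\rceil$ independent runs of that lemma, each of length $\lceil\sigma^{-2}\rceil$, and take the coordinatewise median $x_0$. This costs $o(N)$, and $|x_0-\theta|\le C\sigma$ with probability at least $1-1/N$. The final estimate will be bounded, so we may assume this event.

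We use the identity $EM^{-1}(M(x+U))=x$, which holds whatever the law of $U$. Take a design of order $r$ and make $n$ experiments at each $x_i=x_0+A\sigma z_i$, where $A\ge1$ is a constant chosen below. By (2.1) there are known polynomials $H_\alpha$, $|\alpha|<r$, with $EH_\alpha(y+V)=y^\alpha$. The sample means $\hat\mu_{i\alpha}$ of $H_\alpha(Y)$ estimate $EM(x_i+U)^\alpha$, and their largest error $\varepsilon$ has $E\varepsilon^2\le C/n$.

Let $q^*$ be the Taylor polynomial of $M^{-1}$ at $0$ of degree $r-1$. Its coefficients have a known bound. Among polynomial maps $q(y)=\sum_{|\alpha|<r}q_\alpha y^\alpha$ obeying this bound, let $\hat q$ minimize
$$\max_i\Big|\sum_\alpha q_\alpha\hat\mu_{i\alpha}-x_i\Big| .$$
Set $\hat\theta=\hat q(0)$. Since $E|M(x_i+U)|^r\le C(A\sigma)^r$, the identity shows that $q^*$ gives the value $O((A\sigma)^r+\varepsilon)$. Hence $\Delta=\hat q-q^*$ satisfies
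$$\max_i|E\Delta(M(x_i+U))|\le C((A\sigma)^r+\varepsilon).$$

Let $J=DM(x_0)$, $P(z)=\Delta(M(x_0)+A\sigma Jz)$, and $\|P\|=\max_i|P(z_i)|$. Then $\Delta(M(x_i+U))=P(z_i+e_i)$ with $|e_i|\le C|U|/(A\sigma)+CA\sigma$. For $A\sigma\le1$ it follows that
$$|EP(z_i+e_i)-P(z_i)|\le C(A^{-1}+A\sigma)\|P\|,$$
with $C$ independent of $A$. Fix $A$ so that the right side is at most $\|P\|/2$ for large $N$. Then $\|P\|\le C(\sigma^r+\varepsilon)$. Finally, $\hat\theta-\theta=\Delta(0)$ is the value of $P$ at the bounded point $-J^{-1}M(x_0)/(A\sigma)$. This proves the upper bound.

For the lower bound, first take $V=G$ and $U$ uniform on the ball of radius $\sigma$. Let $M(x)=x$, $h=N^{-1/(2\beta+2)}$, and
$$\tilde M(x)=M(x)+ch^\beta\psi((x-\theta)/h), \tag{2.2}$$
where $\psi$ is smooth, is supported in the unit ball, and has $\psi(0)\ne0$. The roots differ by at least $ch^\beta$. The left side of (1.4) is at most
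$$Ch^\beta\min(1,(h/\sigma)^d)\le Ch^{\beta+1}/\sigma=C(K/N)^{1/2}.$$
This settles the case $r=\beta$.

Now let $r=k+1$. It suffices to treat $d=1$, as the construction can be placed in the first coordinate. Let $W,\tilde W$ be independent, bounded and centered, with equal moments below order $r$ and different moments of order $r$. Put $s=N^{-1/(2r+2)}$ and $g(y)=y+c(\sin y+\cos y)$, with $c$ small. Define
$$M^{-1}(y)=Eg(y+s\tilde W),\quad V=G+s\tilde W;\qquad \tilde M^{-1}(y)=Eg(y+sW),\quad\tilde V=G+sW .$$
The moments in (2.1) agree. Also $|M-\tilde M|\le Cs^r$, and $|\theta-\tilde\theta|\ge cs^r$ because $g^{(r)}(0)\ne0$.

Let $y_x$ solve $Eg(y_x+sW+s\tilde W)=x$. The errors
$$U=M^{-1}(y_x+sW)-x,\qquad\tilde U=\tilde M^{-1}(y_x+s\tilde W)-x$$
are centered and bounded by $Cs$. Use them when $\sigma\ge Cs$; both responses then have the law of $y_x+sW+s\tilde W+G$. When $\sigma<Cs$, put $U=\tilde U=0$. The left side of (1.4) is then $O(s^r)=O((K/N)^{1/2})$, and Lemma 1.2 applies. □

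REMARK 2.1. The case $k=1$ shows that the orders $N^{-1/2}$ and $N^{-2/3}$ of [5] are optimal among all procedures, in every dimension. Further smoothness alone is of no help.

REMARK 2.2. The order $N^{-2/3}$ remains optimal for $\beta\ge2$, $k=1$ if just one of the two laws may depend on the level. In the last construction only the law of $U$ does.

For the other case put $s=N^{-1/6}$, and let $\pm$ denote a random sign. Take $M=g$, $V=G$, with $U=\pm s$ for $\sigma\ge s$ and $U=0$ otherwise. Compare this with $\tilde M(x)=Eg(x\pm s)$, $\tilde U=0$, $\tilde V=G+g(x\pm s)-\tilde M(x)$. The responses have the same law for $\sigma\ge s$, and otherwise the left side of (1.4) is $O(s^2)$. The roots differ by at least $cs^2$.

**3. Case of errors independent of the level.** From now on $\beta\ge2$. We drop (2.1) and assume instead that

(3.1) the law of $U$ depends on $K$ only, and the law of $V$ is the same in all experiments.

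No relation is assumed between the laws of $U$ at different prices.

Fix $\sigma$ and a design of order $\beta$. For weights $w=(w_i)$, a *corrected experiment* at $x$ is the sum $\sum w_iY_i$, where $Y_i$ is a response at level $x+\sigma z_i$ and precision $\sigma$. Its bias is
$$\Gamma_w(x)=\sum_i w_iEM(x+\sigma z_i+U)-M(x).$$
We restrict $w$ to the set $\mathcal W$ given by $\sum w_i=1$, $\sum w_iz_i=0$, $\sum|w_i|\le C_3$, and associate with it the real polynomial
$$a_w(\xi)=\sum_{2\le|\alpha|<\beta}\frac{\xi^\alpha}{\alpha!}\sum_iw_iE(\sigma z_i+U)^\alpha .$$
Its coefficients of degree $j$ are $O(\sigma^j)$. Below, $a$ always denotes a real polynomial having only terms of degrees $2,\dots,\beta-1$, and $|a|$ is its largest coefficient in absolute value. Taylor's formula gives, uniformly in $x$,
$$\Gamma_w(x)=a_w(\partial)M(x)+O(\sigma^\beta). \tag{3.2}$$

On polynomials of degree less than $\beta$, the map $q\mapsto Eq(\cdot+U/\sigma)$ is the identity plus a bounded nilpotent map, so it has a bounded inverse. There are therefore bounded weights $w^*$ with $\sum w_i^*Eq(z_i+U/\sigma)=q(0)$ for all such $q$. For a suitable $C_3=C_3(d,\beta)$ we have $w^*\in\mathcal W$ and $a_{w^*}=0$.

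These ideal weights depend on the unknown law of $U$. We shall look for weights that make the corrected law of the response vary with $x$ by a shift only. Let $\varphi$ be the characteristic function of $V$, and put
$$T_x^w(t)=\sum_iw_iEe^{it\cdot Y_i},\qquad \Lambda_xa(t)=e^{-it\cdot M(x)}\big(a(\partial)e^{it\cdot M}\big)(x).$$
In both classes, the derivatives of order $\beta$ of $e^{it\cdot M}$ at $y$ are $O((1+|y|)^\beta)$ for $|t|\le2$. Hence, by (1.3),
$$T_x^w(t)=\varphi(t)e^{it\cdot M(x)}\big(1+\Lambda_xa_w(t)\big)+O\big((1+|x|)^\beta\sigma^\beta\big). \tag{3.3}$$
The shift disappears from the following product, which is the diagonal of the bispectrum used in signal processing:
$$T_x^w(t)^2\,T_x^w(-2t)=\Phi(t)\big(1+L_xa_w(t)\big)+O\big((1+|x|)^{3\beta}(\sigma^\beta+|a_w|^2)\big). \tag{3.4}$$
Here $\Phi(t)=\varphi(t)^2\varphi(-2t)$ and $L_xa(t)=2\Lambda_xa(t)+\Lambda_xa(-2t)$.

The function $\Lambda_xa$ is a polynomial in $t$. If the top homogeneous part of $a$ is $A$, of degree $j$, then $\Lambda_xa$ has degree at most $j$, and its part of degree $j$ is $i^jA(DM(x)^{\mathsf T}t)$. Passing to $L_xa$ multiplies the part of degree $l$ by $2+(-2)^l$, which vanishes only for $l=1$.

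The moments of $U$ cannot always be recovered in this way, as linear $M$ show. The next lemma says that those which escape detection cause no bias.

LEMMA 3.1. *Suppose $L_xa$ does not depend on $x\in R^d$. If $M\in\mathcal K_\beta$, then $a=0$. If $M\in\mathcal R_\beta$, then $a(\partial)M=0$; moreover $a=0$ unless $\partial_eM$ is constant for some direction $e\ne0$.*

PROOF. Let $a\ne0$, so that $\beta\ge3$, and let $A$ be its top part. With $J=DM$, the expression $A(J(x)^{\mathsf T}t)$ does not depend on $x$. For $M\in\mathcal K_\beta$ this is impossible, since $\nabla M$ maps onto $R^d$.

Let $M\in\mathcal R_\beta$. Differentiating in $x$, and using the symmetry of the Hessian of $t\cdot M$, we get
$$(\partial_eJ^{\mathsf T})(x)\,t=0\qquad\text{for } e=\nabla A(J(x)^{\mathsf T}t).$$
Put $H=(J^{\mathsf T})^{-1}$, a bounded matrix function. Fix $\xi$ and take $t=H(x)\xi$. Since $\partial_eH=-H(\partial_eJ^{\mathsf T})H$, the function $x\mapsto H(x)\xi$ is constant in the fixed direction $\nabla A(\xi)$. Its Fourier transform is thus supported in $\nabla A(\xi)^\perp$.

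Let $F$ be the span of all the vectors $\nabla A(\xi)$; it is not zero. If $\lambda\notin F^\perp$, then $\lambda\cdot\nabla A(\xi)$ is a nonzero polynomial in $\xi$, so it is nonzero at every member of some basis of $R^d$. The transform of $H$ therefore vanishes near $\lambda$, and is supported in $F^\perp$.

It follows that $H$ is constant along $F$. Indeed, its convolution with any function whose transform is smooth and compactly supported is a polynomial along $F$, and is bounded. Hence $\partial_eJ=0$ for $e\in F$, which means that $\partial_eM$ is constant.

Finally, $A$ is invariant under translations by $F^\perp$, so $A(\partial)$ is a homogeneous polynomial of degree at least two in the $\partial_e$, $e\in F$. Consequently $A(\partial)M=0$, and $L_xA$ does not depend on $x$. Repeat the argument with $a-A$. □

THEOREM 3.1. *Suppose (1.3) and (3.1) hold, and $M\in\mathcal R_\beta$ or $M\in\mathcal K_\beta$. For $0<\sigma\le1$ there is a rule, depending only on $d,\beta,\sigma$ and costing at most $C\sigma^{-2\beta-2}$, that selects $\hat w\in\mathcal W$ with*
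$$E\sup_x|\Gamma_{\hat w}(x)|^2\le C_M\sigma^{2\beta}.$$
*The constant $C_M$ does not depend on the error laws. It is bounded on $\mathcal K_\beta$, and on a neighborhood of each member of $\mathcal R_\beta$ that has no constant directional derivative.*

PROOF. Put $n=\lceil\sigma^{-2\beta}\rceil$ and draw independent standard normal points $X_1,\dots,X_n$ in $R^d$. At each level $X_j+\sigma z_i$ take three responses $Y_{ji1},Y_{ji2},Y_{ji3}$ with precision $\sigma$. Form
$$\Psi_j^w(t)=\Big(\sum_iw_ie^{it\cdot Y_{ji1}}\Big)\Big(\sum_iw_ie^{it\cdot Y_{ji2}}\Big)\Big(\sum_iw_ie^{-2it\cdot Y_{ji3}}\Big),$$
whose expectation given $X_j=x$ is (3.4). Its dependence on $x$ is measured by
$$D_1^w(\xi,t)=n^{-1}\sum_j\big(e^{i\xi\cdot X_j}-e^{-|\xi|^2/2}\big)\Psi_j^w(t).$$

We add a pilot sample. Take $\lceil\sigma^{-\beta}\rceil$ responses at each $\sigma z_i$ with precision $\sigma$, and as many at $0$ with precision $\sigma^{\beta/2}$. Let $D_2^w(t)$ be the empirical version of $T_0^w(t)$ minus the empirical characteristic function of the last sample.

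The total cost is as stated. With $\|\cdot\|$ the $L^2$ norm over $|\xi|\le1$, $|t|\le1$, let $\hat w$ be a measurable minimizer on $\mathcal W$ of
$$\|D_1^w\|+\|D_2^w\|^2. \tag{3.5}$$

Define the linear map
$$\mathcal La(\xi,t)=E\big(e^{i\xi\cdot X_1}-e^{-|\xi|^2/2}\big)L_{X_1}a(t).$$
By (3.3) and (3.4),
$$ED_1^w=\Phi\,\mathcal La_w+O(\sigma^\beta+|a_w|^2),\qquad ED_2^w=\varphi\, e^{it\cdot M(0)}\Lambda_0a_w+O(\sigma^{\beta/2}).$$
Both statistics are polynomials in $w$ whose coefficients are means of bounded independent variables. Hence
$$\varepsilon=\sigma^\beta+\sup_w\|D_1^w-ED_1^w\|+\sup_w\|D_2^w-ED_2^w\|^2$$
satisfies $E\varepsilon^2\le C\sigma^{2\beta}$.

The criterion (3.5) is at most $C\varepsilon$ at $w^*$, and therefore at $\hat w$. By (1.3), $|\varphi|$ and $|\Phi|$ exceed $1/2$ on a fixed ball about $0$. On polynomials in $t$ of bounded degree, the $L^2$ norms over different balls are equivalent. Thus $a=a_{\hat w}$ satisfies
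$$\|\mathcal La\|\le C(\varepsilon+|a|^2),\qquad\|\Lambda_0a\|^2\le C\varepsilon. \tag{3.6}$$

Lemma 3.1 applies to every $b$ in the kernel of $\mathcal L$. Indeed, $\mathcal Lb(\cdot,t)$ is the Fourier transform of $L_xb(t)-EL_{X_1}b(t)$ times the normal density. It is entire, so it vanishes identically if it vanishes near $0$. Note also that $\mathcal L$ and $\Lambda_0$ depend continuously on $M$, the former by dominated convergence.

For $M\in\mathcal K_\beta$ the map $\mathcal L$ is injective, uniformly in $M$ by compactness. So $|a|\le C(\varepsilon+|a|^2)$. As $|a|\le C\sigma^2$, this gives $|a|\le C\varepsilon$ for small $\sigma$; for the remaining $\sigma$ that bound is trivial.

For $M\in\mathcal R_\beta$ the map $\Lambda_0$ is injective, as one sees from its top part and the invertibility of $DM(0)$. This too is uniform in $M$. The second inequality in (3.6) gives $|a|^2\le C\varepsilon$, and the first then gives $\|\mathcal La\|\le C\varepsilon$. By Lemma 3.1 and (1.1),
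$$\sup_x|a(\partial)M(x)|\le C\operatorname{dist}(a,\ker\mathcal L)\le C_M\varepsilon .$$
If $M$ has no constant directional derivative, then $\mathcal L$ is injective, and by continuity one constant serves in a neighborhood of $M$. In both cases (3.2) completes the proof. □

THEOREM 3.2. *Suppose (1.3) and (3.1) hold. There are procedures, depending only on $d,\beta,C_1,N$, such that*
$$B_N\le C_MN^{-\beta/(\beta+1)}\qquad\text{for every } M\in\mathcal R_\beta,$$
$$B_N\le CN^{-(\beta-1)/(\beta+1)}\qquad\text{for every } M\in\mathcal K_\beta,$$
*where $C_M$ has the properties stated in Theorem 3.1.*

*Both orders are optimal in the following sense. Let $M$ satisfy the conditions of its class with a constant smaller than $C_1$, and let $|\theta|<1$. Then the largest risk of any procedure over a fixed neighborhood of $M$ is at least of the stated order, even if $U$ is known to be uniform and $V$ normal.*

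PROOF. Take $\sigma=CN^{-1/(2\beta+2)}$ and $n=\lceil\sigma^{-2\beta}\rceil$, with $C$ large enough to respect the budget. Select $\hat w$ by Theorem 3.1, and put $\Gamma=\sup_x|\Gamma_{\hat w}(x)|$. By (3.2), always $\Gamma\le C\sigma^2$.

For the root, run Lemma 1.1 with $n$ new corrected experiments. Given $\hat w$, the risk is at most $C(\Gamma^2+1/n)$.

For the maximum, choose vectors $g_i$ with $\sum g_iq(z_i)=\nabla q(0)$ for all polynomials $q$ of degree less than $\beta$. Take $Z_j=-\sigma^{-1}\sum_ig_i\bar Y_i$, where $\bar Y_i$ is a corrected experiment at $x_j+\sigma z_i$. This estimates $-\nabla M(x_j)$ with bias at most $C(\sigma^\beta+\Gamma)/\sigma$ and second moment at most $C\sigma^{-2}$. Given $\hat w$, the risk is at most $C\sigma^{-2}(\sigma^{2\beta}+\Gamma^2+1/n)$. Taking expectations yields both upper bounds.

For optimality use the alternatives (2.2) around the given $M$. In the case of the maximum, take $\psi$ real with $\nabla\psi(0)\ne0$, so that $|\theta-\tilde\theta|\ge ch^{\beta-1}$. The responses have the same law when $|x-\theta|>2$, and for other $x$ the verification of (1.4) is unchanged. □

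**4. Case of nearly linear functions.** Let $d=1$. Let $B_N^*$ be the minimax risk over all $M\in\mathcal R_\beta$ and all errors satisfying (1.3) and (3.1). With known error laws its order would be $N^{-1+1/(\beta+1)}$, since $w^*$ could be used. For large $\beta$, ignorance of the laws multiplies the defect $1/(\beta+1)$ by a factor tending to $3/2$.

THEOREM 4.1. *For $\beta\ge3$,*
$$B_N^*\le CN^{-1+3/(2\beta+2)}. \tag{4.1}$$
*There are absolute constants $\beta_0,A_0$ such that for $\beta\ge\beta_0$,*
$$B_N^*\ge cN^{-1+3/(2\beta)-A_0\beta^{-3/2}}. \tag{4.2}$$

PROOF OF (4.1). *Selection of the weights.* Put
$$\sigma=N^{-1/(2\beta+2)},\qquad n=\lfloor c\sigma^{-2\beta}\rfloor,\qquad\varepsilon=\sigma^\beta\log N,$$
and, for $2\le j<\beta$,
$$\sigma_j=N^{-1/(2j+2)},\qquad\pi_j=\sigma_j^j\log N\ge\varepsilon .$$
Let $t$ range over $\beta$ distinct fixed numbers, so small that (1.3) ensures $|\varphi(t)|,|\Phi(t)|\ge1/2$.

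Form $\Psi_1^w,\dots,\Psi_n^w$ as before, but with the $X_l$ uniform on $[-3,3]$. Estimate $T_0^w$ by $\hat T_0^w$ from $n$ responses at each $\sigma z_i$. For each $j$, let $\hat T_j$ be the empirical characteristic function of $\lfloor c\sigma_j^{-2j}\rfloor$ responses at $0$ with precision $\sigma_j$. For small $c$ all this costs less than $N/2$.

Choose $w\in\mathcal W$ satisfying the following two conditions, or arbitrarily if that is impossible.

(i) For each $j$, $\log(\hat T_0^w(t)/\hat T_j(t))$ is within $\pi_j$ of a polynomial in $t$ of degree less than $j$.

(ii) There are numbers $\psi(t)$ such that, for all intervals $I\subset[-3,3]$ whose endpoints are multiples of $1/n$,
$$\Big|\frac6n\sum_{X_l\in I}\Psi_l^w(t)-|I|\psi(t)\Big|\le\varepsilon(|I|+\sigma)^{1/2}.$$

By Bernstein's inequality and a union bound, with probability at least $1-C/N$ all sampling errors are of smaller order than these tolerances, uniformly in $w$. Assume this event. At precision $\sigma_j$, the function $\log Ee^{it(M(U)-M(0))}$ differs by $O(\sigma_j^j)$ from its Taylor polynomial of degree $j-1$. Together with (3.3) and (3.4), this shows that $w^*$ satisfies (i) and (ii).

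For the chosen $w$ write
$$a(z)=a_w(z)=\sum_j a_jz^j,\qquad\Lambda_xa(t)=\sum_{k=0}^{\beta-2}S_k(x)(it)^{k+1}.$$
By Faà di Bruno's formula,
$$S_k=\sum_{j>k}a_j\sum M^{(n_0)}\cdots M^{(n_k)}, \tag{4.3}$$
where the inner sum runs over the partitions of $j$ objects into $k+1$ blocks, of sizes $n_0,\dots,n_k$. This system is triangular, with diagonal entries $M'^{\,k+1}\ge c$.

Condition (i) gives $|S_k(0)|\le C(\pi_j+|a|^2)$ for $k\ge j-1$, and hence $|a_l|\le C(\pi_j+|a|^2)$ for $l\ge j$. Taking $j=2$ and recalling $|a|\le C\sigma^2$, we get $|a|^2\le C\pi_2^2\le\varepsilon$. Therefore
$$|a_j|\le C\pi_j,\qquad 2\le j<\beta. \tag{4.4}$$
Condition (ii) and (3.4) now give constants $c_k$ such that
$$\Big|\int_I(S_k-c_k)\,dx\Big|\le C\varepsilon(|I|+\sigma)^{1/2},\qquad1\le k\le\beta-2. \tag{4.5}$$
This holds for all intervals $I\subset[-3,3]$, since rounding the endpoints costs $O(1/n)$.

Spend the remaining budget on Lemma 1.1 with corrected experiments. By (3.2), it suffices to deduce from (4.4) and (4.5) that
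$$\sup_{|x|\le1}|a(\partial)M(x)|\le CN^{-1/2+3/(4\beta+4)}. \tag{4.6}$$

*Linearization.* Put $p(x)=M(x)-M(0)-M'(0)x$, and let $\ell^{\beta-1}$ be the oscillation of $M'$ on $[-3,3]$. Then $\ell\le C$, and the Landau-Kolmogorov inequality gives $|p^{(j)}|\le C\ell^{\beta-j}$ there for $1\le j<\beta$. If $\ell\le\sigma$, then (4.6) follows from $|a_j|\le C\sigma^j$.

Suppose $\ell>\sigma$. There are two intervals of length $c\ell$ such that the values of $M'$ on one exceed those on the other by $\ell^{\beta-1}/2$. Compare the averages of (4.3) over them by means of (4.5). With $u_j=|a_j|\ell^{\beta-j}$ we obtain
$$u_{k+1}\le C\varepsilon\ell^{-k-1/2}+C\sum_{j>k+1}u_j .$$
By descending induction, $u_j\le C\varepsilon\ell^{3/2-\beta}$ for all $j$.

Now expand (4.3) in the derivatives of $p$. The terms containing at least two such factors total $O(\sum_ju_j\ell^{\beta+k-1})=O(\varepsilon)$. The linear terms equal $M'(0)^kR_k(\partial)p/k!$, where
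$$R_k(z)=a^{(k)}(z)-a^{(k)}(0).$$
Thus (4.5) holds with $R_k(\partial)p$ in place of $S_k$, and with new bounded constants $c_k$.

Multiply $p$ by a fixed smooth cutoff equal to $1$ on $[-2,2]$, keeping the name $p$. Put $h_0=N^{-1/(8\beta(\beta+1))}$. If $m$ is smooth, is supported in $[-2,2]$, and has $m(0)=0$, then
$$|m(-ih\partial)R_k(\partial)p(x)|\le C\varepsilon h^{-1/2},\qquad|x|\le1,\quad\sigma\le h\le h_0, \tag{4.7}$$
with $C$ depending on bounds for finitely many derivatives of $m$. To see this, subtract $c_k$, which the multiplier annihilates, and integrate by parts against its rapidly decreasing kernel. Within distance $1$ of $x$ use (4.5). The rest is smaller than any power of $h_0$.

*Separation of frequencies.* We need an algebraic fact. Let $\lambda\ne0$ be real, $\nu\ge1$, and $\deg a\le2\nu+1$. Then
$$R_1(i\lambda)=\dots=R_\nu(i\lambda)=0\quad\text{implies}\quad a=0. \tag{4.8}$$
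Indeed, $a$ is real, so the same equations hold at $-i\lambda$. The polynomial $a'(z+i\lambda)-a'(z)$ has degree at most $2\nu-1$, and it has zeros of order $\nu$ at $0$ and at $-i\lambda$. It therefore vanishes. Hence $a'$ is constant, and $a=0$.

Take a smooth dyadic partition of unity
$$1=\chi_0(h_0\lambda)+\sum_h\chi(h\lambda),\qquad h=h_0,\ h_0/2,\ \dots,$$
with $\chi_0$ supported in $[-2,2]$ and $\chi$ in $1/2\le|\lambda|\le2$. The piece $p_h=\chi(-ih\partial)p$ satisfies
$$|a(\partial)p_h|\le C\max_j|a_j|h^{\beta-j}. \tag{4.9}$$
The pieces with $h<\sigma$ therefore contribute $O(\sigma^\beta)$ to (4.6).

By triangularity, $a(z)$ is a fixed linear combination of the $z^kR_k(z)$, $1\le k\le\beta-2$. So by (4.7) the low-frequency piece contributes at most $C\varepsilon h_0^{-\beta}$, which is within (4.6).

There remain $O(\log N)$ pieces with $\sigma\le h\le h_0$. Put $\delta=N^{-1/2+\gamma}$, where $\gamma$ is slightly smaller than $3/(4\beta+4)$. We show that each of them contributes $O(\delta)$. Let $j$ be the largest index with $\pi_jh^{\beta-j}>\delta$. If there is none, (4.4) and (4.9) suffice. They also suffice if
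$$\max_{l>j}|a_l|h^{-l}\ge c\max_l|a_l|h^{-l}.$$

In the remaining case, divide $a(z/h)$ by $\max_l|a_l|h^{-l}$. Call the result $\tilde a$, with associated polynomials $\tilde R_k$. It lies within $c$ of a polynomial of norm one and degree at most $j$. Put $\nu=\lfloor j/2\rfloor$. If $c$ is small, (4.8) and compactness show that $Q(\lambda)=\sum_{k\le\nu}|\tilde R_k(i\lambda)|^2$ is bounded away from zero on $1/2\le|\lambda|\le2$. The functions
$$m_k(\lambda)=\chi(\lambda)\,\tilde a(i\lambda)\,\overline{\tilde R_k(i\lambda)}/Q(\lambda)$$
thus have uniformly bounded derivatives of each order, and
$$a(\partial)p_h=\sum_{k\le\nu}h^{-k}m_k(-ih\partial)R_k(\partial)p .$$
By (4.7) and the choice of $j$, on $[-1,1]$ this is at most
$$C\varepsilon h^{-(j+1)/2}\le C\varepsilon(\pi_j/\delta)^{(j+1)/(2\beta-2j)}.$$
Put $B=\beta+1$ and $y=j+1$. The last expression is $O(\delta)$ provided that
$$\frac1{2B}+\frac{1-2\gamma y}{4(B-y)}<\gamma .$$
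At $\gamma=3/(4B)$ this inequality reduces to $2B-3y<2B-2y$. It therefore holds for all the finitely many $j$ when $\gamma$ is slightly smaller. The gap absorbs the factor $\log N$, and (4.6) follows. □

PROOF OF (4.2). We transfer a small perturbation from the error of the response to the error of the level. Put $m=\lfloor\sqrt\beta\rfloor$ and $J=\beta+24m$. For a number $0<\gamma\le1/\beta$ to be chosen, define $\eta,\ell,\alpha,\delta$ by
$$\eta=N^{-m/(2m+1)},\qquad\ell=N^{-\alpha},\qquad\delta=\eta\ell^\beta=N^{-1/2+\gamma}.$$
Thus $\alpha\beta=1/(4m+2)-\gamma$. For large $\beta$ we have $\alpha>0$, $8m\le\beta$, and $\eta\le\ell^{8m}$. The two regression functions are
$$M(x)=x+c\ell^\beta\cos(x/\ell),\qquad\tilde M(x)=x+(1-\eta)c\ell^\beta\cos(x/\ell).$$
They belong to $\mathcal R_\beta$, and their roots differ by a quantity of order $\delta$.

*Two polynomials.* Define the polynomial $P$ of degree $2m$ by
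$$P(0)=P'(0)=0,\qquad P'(u+1)-P'(u)=(u(u+1))^{m-1}.$$
By uniqueness $P$ is even, so $P(u+1)-P(u)$ vanishes at $u=-1/2$. Hence
$$P(1)=\int_{-1/2}^0(u(u+1))^{m-1}du\ne0 .$$
The real polynomial $b(z)=P(z/i)/P(1)$ then satisfies $b(i+z)-b(z)-1=O(z^m)$ as $z\to0$. Hermite interpolation at $0,\pm i$ gives a real polynomial $b_1$ of degree at most $J$ with
$$b_1(z)-b(z)=O(z^{\beta+8m}),\qquad b_1(i+z)-b(z)-1=O(z^{8m}).$$
Both polynomials vanish to second order at $0$.

*The errors.* Let $(q,j)$ be $(b,2m)$ or $(b_1,J)$. Put $s_q=A\ell\eta^{1/j}$ with a large constant $A$, and let $W_q$ be uniform on $[-s_q,s_q]$. Multiply its density by a polynomial of degree less than $3J$, so as to obtain a variable $\tilde W_q$ with
$$Ef(\tilde W_q)=E\big(1+\eta q(\ell\partial)\big)f(W_q) \tag{4.10}$$
for all polynomials $f$ of degree less than $3J$. Since $\eta(\ell/s_q)^l\le A^{-j}$ for $l\le j$, the multiplier is close to $1$ when $A$ is large. So $\tilde W_q$ exists, and it is centered. By Taylor's formula, (4.10) holds with error $O(\eta^3)=O(1/N)$ whenever $(\ell\partial)^{3J}f$ is bounded.

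Take $V=G+\tilde W_b$ in the first model and $\tilde V=G+W_b$ in the second. For $\sigma<s_b$ put $U=\tilde U=0$. Otherwise let $U$ and $\tilde U$ be independent copies of $W_q$ and $\tilde W_q$, where $q=b$ if $s_b\le\sigma<s_{b_1}$, and $q=b_1$ if $\sigma\ge s_{b_1}$.

*Comparison.* For $\sigma<s_b$, the left side of (1.4) is $O(\eta)$ and $K\ge c\eta^{-1/m}$. Thus (1.4) holds by the choice of $\eta$.

In the other two ranges, apply (4.10) to $f(M(x+u)-x+v)$ in the variable $v$, and to $f(\tilde M(x+u)-x+v)$ in the variable $u$. Expand both functions to first order in the cosine term. The remainder is $O(\ell^{2\beta})$, and it changes by $O(\eta\ell^{2\beta})$ between the models; these bounds persist under $\ell\partial_u$ and $\ell\partial_v$. Up to $O(\delta\ell^\beta+\delta\eta+1/N)$, the difference of the expectations is therefore an average over $(u,v)$ of
$$\eta\,(q-b)(\ell\partial)f(u+v)+c\delta\operatorname{Re}\Big\{e^{i(x+u)/\ell}\big[q(i+\ell\partial)-b(\ell\partial)-1\big]f'(u+v)\Big\}.$$
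For $q=b$ this is $O(\delta\ell^m)$, and in that range $K\ge c\eta^{-2/J}$. For $q=b_1$ it is $O(\delta\ell^{8m})$, and $K\ge1$. Hence (1.4) holds throughout provided that
$$\gamma\le m\alpha+\frac m{(2m+1)J}\qquad\text{and}\qquad\gamma\le8m\alpha .$$
Uniformly in $0<\gamma\le1/\beta$, and with absolute constants,
$$m\alpha=\frac1{4\beta}+O(\beta^{-3/2}),\qquad\frac m{(2m+1)J}=\frac1{2\beta}+O(\beta^{-3/2}).$$
We may therefore take $\gamma=3/(4\beta)-A_0\beta^{-3/2}/2$. Lemma 1.2 gives $B_N^*\ge c\delta^2$, which is (4.2). □

**5. Generalization.** If precision $\sigma$ costs $\sigma^{-\kappa}$ with $0<\kappa\le2$, the proofs of Theorems 2.1 and 3.2 apply with the corresponding choices of $\sigma$, $h$ and $s$. The three exponents become $2r/(2r+\kappa)$, $2\beta/(2\beta+\kappa)$ and $(2\beta-2)/(2\beta+\kappa)$.

Theorem 4.1 determines the uniform exponent only for $d=1$, and only up to $O(\beta^{-3/2})$. Its exact value remains open, as does the optimal order for the maximum when the errors depend on the level.
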